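# A note on the √n equivalence of V and U statistics by centering at the U statistic

Claude

*Autonomous unpublished manuscript*

**Abstract** Martins-Filho and Yao (2006) proved that, for i.i.d. data, U and V statistics of fixed order with a symmetric kernel depending on $n$ differ by $o_p(n^{-1/2})$ if the second moments of the kernel, including those at repeated arguments, are $o(n)$. We prove their theorem in one display by centering the kernel at the U statistic itself. The argument streamlines one given for fixed kernels by Serfling (1980). We also recover their version with weaker conditions at repeated arguments and their corollary on projections, and give an example from kernel regression.

**Keywords** U statistics · V statistics · sample size dependent kernels

## 1 Introduction

Averages of nonparametric regression estimators lead to multiple sums whose terms depend on the sample size through a bandwidth. A sum over all tuples of indices gives a V statistic $v_n$. The projection method of Hoeffding (1948), used for instance by Powell, Stock and Stoker (1989), applies to the U statistic $u_n$, in which no index is repeated. Theorem 1 of Martins-Filho and Yao (2006) justifies replacing one by the other.

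Two methods of comparing these statistics are in use. The first expands a V statistic of order $k$ in U statistics of orders $1,\ldots,k$; see Bönner and Kirschner (1977) and Zhou, Mentch and Hooker (2019). Martins-Filho and Yao take this route. They then write each U statistic as an average over permutations of means of independent blocks, and apply the Minkowski and $c_r$ inequalities repeatedly.

The second method, the simplest earlier one known to us, is that of Serfling (1980, Lemma 5.7.3); see also Grams and Serfling (1973). It introduces a third statistic $w_n$, the average of the kernel over tuples with a repeated index, and checks that

$$n^k(u_n-v_n)=\big(n^k-n(n-1)\cdots(n-k+1)\big)(u_n-w_n).\tag{1}$$

It then shows that the coefficient on the right is $O(n^{k-1})$ and bounds the moments of $u_n$ and $w_n$. Although stated for a fixed kernel, this argument carries over to kernels that depend on $n$. RoyChowdhury and Lam (2026, Theorem 8) use the same separation of tuples for bounded kernels.

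In this note we subtract $u_n$ from every term of $v_n$. Since deviations from a mean add up to zero, all terms with distinct indices disappear. There is then no third statistic to introduce, no exact count of tuples and no falling factorial to expand. The cancellation is (1) in another form, so the underlying idea is classical. The saving is large relative to the proof of Martins-Filho and Yao, and modest relative to Serfling's, which is already short.

Section 2 contains the proof and its consequences. Section 3 treats a sum arising in kernel regression, and Sect. 4 concludes.

## 2 Equivalence of U and V statistics

Fix $k\ge1$. For $n\ge k$, let $\psi_n$ be a real, measurable, symmetric function of $k$ arguments. Given random variables $Z_1,\ldots,Z_n$ and a tuple $\mathbf i=(i_1,\ldots,i_k)\in\{1,\ldots,n\}^k$, write $\psi_{\mathbf i}=\psi_n(Z_{i_1},\ldots,Z_{i_k})$ and

$$u_n=\binom nk^{-1}\sum_{i_1<\cdots<i_k}\psi_{\mathbf i},\qquad v_n=n^{-k}\sum_{\mathbf i}\psi_{\mathbf i}.$$

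**Theorem 1** (Martins-Filho and Yao 2006) *Suppose that the $Z_i$ are i.i.d. and that $E(\psi_{\mathbf i}^2)=o(n)$ for every tuple $\mathbf i$, with or without repeated entries. Then $u_n-v_n=o_p(n^{-1/2})$.*

*Proof* Let $M_n=\max_{\mathbf i}E|\psi_{\mathbf i}|$ and let $T$ be the set of tuples with a repeated entry. Two given positions agree in $n^{k-1}$ tuples, so $|T|\le\binom k2n^{k-1}$. By symmetry, $u_n$ is the mean of $\psi_{\mathbf i}$ over $\mathbf i\notin T$. Hence $E|u_n|\le M_n$, and the deviations $\psi_{\mathbf i}-u_n$ add up to zero over $\mathbf i\notin T$. Therefore

$$E|v_n-u_n|=E\Big|n^{-k}\sum_{\mathbf i\in T}(\psi_{\mathbf i}-u_n)\Big|\le\frac{|T|}{n^k}\,2M_n\le\frac{k(k-1)}{n}M_n.\tag{2}$$

As the $Z_i$ are i.i.d., the maximum $M_n$ is attained in the fixed finite set $\{1,\ldots,k\}^k$. Since $(E|\psi_{\mathbf i}|)^2\le E(\psi_{\mathbf i}^2)$, we get $M_n=o(n^{1/2})$, and Markov's inequality gives the result. □

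This is the whole proof. The rest of the note records what else follows from it.

Inequality (2) uses neither independence nor identical distribution. Thus $M_n=o(n^{1/2})$ implies $\sqrt n\,E|v_n-u_n|\to0$ for any joint distribution of the observations.

For $k\ge2$, the constant $k(k-1)$ in (2) cannot be replaced by a smaller one independent of $n$, and $o(n)$ cannot be replaced by $O(n)$ in Theorem 1. To see this, take the $Z_i$ i.i.d. uniform on $(0,1)$, and let $\psi_n$ equal $\sqrt n$ if two of its arguments coincide and $-\sqrt n$ otherwise. Then $M_n=\sqrt n$, $E(\psi_{\mathbf i}^2)=n$ and, almost surely,

$$\sqrt n\,(v_n-u_n)=2n\Big(1-\prod_{j=1}^{k-1}\big(1-\tfrac jn\big)\Big)\to k(k-1).$$

Martins-Filho and Yao remark that, for tuples with exactly $\kappa<k$ distinct entries, their hypothesis may be relaxed to $E(\psi_{\mathbf i}^2)=o(n^{2(k-\kappa)-1})$. This also follows from the equality in (2). Let $M_{\kappa n}$ be the maximum of $E|\psi_{\mathbf i}|$ over tuples with exactly $\kappa$ distinct entries. There are at most $\kappa^kn^\kappa$ such tuples, and $E|u_n|\le M_{kn}$, so

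$$E|v_n-u_n|\le\binom k2\frac{M_{kn}}{n}+\sum_{\kappa=1}^{k-1}\kappa^k\,n^{\kappa-k}M_{\kappa n}.\tag{3}$$

The right side is $o(n^{-1/2})$ provided that $M_{kn}=o(n^{1/2})$ and

$$M_{\kappa n}=o(n^{k-\kappa-1/2})\quad\text{for }1\le\kappa<k.\tag{4}$$

For i.i.d. data, these first moment conditions are implied by the relaxed second moment conditions. When $k=2$, a first moment condition on the diagonal already appears in Newey and McFadden (1994, Lemma 8.4).

We next pass to the projection. Martins-Filho and Yao quote a lemma of Lee (1988) for this step. For completeness we include the standard covariance argument, which goes back to Hoeffding (1948).

**Corollary 1** *Let the $Z_i$ be i.i.d., and suppose that $E(\psi_n^2(Z_1,\ldots,Z_k))=o(n)$ and that (4) holds, as is the case under the hypothesis of Theorem 1. Put $\theta_n=E\psi_n(Z_1,\ldots,Z_k)$, $\psi_{1n}(z)=E\psi_n(z,Z_2,\ldots,Z_k)$ and*

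$$\hat u_n=\theta_n+\frac kn\sum_{j=1}^n(\psi_{1n}(Z_j)-\theta_n).$$

*Then $v_n-\hat u_n=o_p(n^{-1/2})$.*

*Proof* By (3), it is enough to treat $u_n-\hat u_n$. This is the mean, over the $k$-element subsets $S=\{i_1,\ldots,i_k\}$ of $\{1,\ldots,n\}$, of

$$R_S=\psi_{\mathbf i}-\theta_n-\sum_{j\in S}(\psi_{1n}(Z_j)-\theta_n).$$

We have $E(R_S|Z_j)=0$ for $j\in S$. Thus $R_S$ is orthogonal to $\psi_{\mathbf i}-R_S$, and $E(R_S^2)\le E(\psi_{\mathbf i}^2)$.

If $|S\cap S'|\le1$, then $E(R_SR_{S'})=0$, by independence after conditioning on the shared observation, if there is one. For each $S$, the proportion of sets $S'$ with $|S\cap S'|\ge2$ is at most $\binom k2\frac{k(k-1)}{n(n-1)}$. The Cauchy–Schwarz inequality now gives

$$nE\big((u_n-\hat u_n)^2\big)\le\frac{k^2(k-1)^2}{2(n-1)}E\big(\psi_n^2(Z_1,\ldots,Z_k)\big)\to0.\qquad\square$$

Some condition at repeated arguments is needed here. For $k=2$, continuously distributed $Z_i$ and $\psi_n(z,z')=n\mathbf 1\{z=z'\}$, we have $\psi_n(Z_1,Z_2)=0$, $\hat u_n=0$ and $v_n=1$ almost surely. Corollary 1 of Martins-Filho and Yao should accordingly be read with the full hypothesis of their Theorem 1, which its proof invokes.

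## 3 An application to kernel regression

Let $Z_t=(x_t,y_t)\in\mathbb R^2$ be i.i.d., with $y_t=m(x_t)+\varepsilon_t$, and let $b_t=b(x_t,y_t)$ for a measurable function $b$. For a smoothing kernel $K$ and a bandwidth $h_n>0$, put $K_{tj}=h_n^{-1}K((x_j-x_t)/h_n)$. For a fixed integer $r\ge1$, consider

$$A_n=\frac1n\sum_{t=1}^nb_t\Big(\frac1n\sum_{j=1}^nK_{tj}\varepsilon_j\Big)^r.$$

This is the mean of $H_{tj_1\ldots j_r}=b_t\prod_{a=1}^rK_{tj_a}\varepsilon_{j_a}$ over all tuples $(t,j_1,\ldots,j_r)$. Let $A_n^*$ be the mean over tuples with distinct entries. The terms $I_{1n}$ and $J_{1n}$ in the proof of Lemma 1 of Martins-Filho and Yao (2006) have the form $A_n$, with $r=1$ and $r=2$. We assume the following.

A1. $x_t$ has a bounded density, and $K$ is a bounded probability density.

A2. $E(|\varepsilon_t|^r|x_t)$ is bounded, and $E\big(|b_t|(1+|\varepsilon_t|^r)\big)<\infty$.

A3. $h_n\to0$ and $nh_n\to\infty$.

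**Theorem 2** *Under A1–A3, $E|A_n-A_n^*|=O((nh_n)^{-1})$. In particular, $A_n-A_n^*=o_p(n^{-1/2})$ if also $nh_n^2\to\infty$.*

*Proof* By A1, A2 and a change of variable, there is a constant $C$ such that

$$E\big(|K_{tj}\varepsilon_j|^\nu\,\big|\,Z_t\big)\le Ch_n^{1-\nu}\quad\text{for } j\ne t,\ 1\le\nu\le r.$$

Let $k=r+1$ and suppose that $(t,j_1,\ldots,j_r)$ has $\kappa$ distinct entries, with $t$ occurring $\nu_0$ times among the $j_a$. The other $\kappa-1$ indices have multiplicities adding up to $r-\nu_0$. Conditioning on $Z_t$ and using independence,

$$E|H_{tj_1\ldots j_r}|\le E\big(|b_t||\varepsilon_t|^{\nu_0}\big)\Big(\frac{\sup K}{h_n}\Big)^{\nu_0}C^{\kappa-1}h_n^{\kappa-1-(r-\nu_0)}=O(h_n^{\kappa-k}).$$

Averaging $H$ over the $k!$ orderings of its arguments gives a symmetric kernel with $v_n=A_n$, $u_n=A_n^*$ and $M_{\kappa n}=O(h_n^{\kappa-k})$. By (3) and A3,

$$E|A_n-A_n^*|=O(n^{-1})+\sum_{\kappa=1}^{k-1}O\big((nh_n)^{\kappa-k}\big)=O\big((nh_n)^{-1}\big).$$

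The second assertion follows from Markov's inequality. □

The order $(nh_n)^{-1}$ is familiar for the diagonal of a double sum; see, for example, Choi and Yang (2019). Here the same bandwidth condition $nh_n^2\to\infty$ serves for every fixed $r$. By comparison, if $K(0)>0$ and $0<E(b_t^2\varepsilon_t^{2r})<\infty$, the hypothesis of Theorem 1 at the tuple $(t,\ldots,t)$ requires $nh_n^{2r}\to\infty$. Theorem 2 concerns only the passage from the V statistic to the U statistic. To apply Corollary 1, its second moment condition must still be checked.

## 4 Conclusion

Once the kernel is centered at the U statistic, only tuples with a repeated index contribute to the V statistic, and they form a fraction at most $\binom k2/n$ of all tuples. This proves the theorem of Martins-Filho and Yao (2006) under its original hypotheses. It also shows that, for a symmetric kernel of fixed order, the equivalence holds without independence whenever the first absolute moments are $o(n^{1/2})$ uniformly over all tuples.
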